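# Convergence and Nonconvergence of the Mine–Fukushima Iterates on Strictly Convex Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse solutions of split feasibility problems can be sought by adding the nonconvex penalty $l_1$-$l_2$ to a squared distance. For a strictly convex constraint set $C$, Moudafi and Gibali applied to this model the Mine–Fukushima algorithm, the composite form of the Frank–Wolfe method, and stated a subsequential convergence result. We ask when the whole sequence converges, for semialgebraic data and compact $C$.

Consider the semialgebraic convex bodies, of all dimensions, that are uniformly convex of power type $p$ and have a $C^{1,\alpha}$ boundary. We prove that the Frank–Wolfe iterates always converge on this class if and only if $p=2$ or $\alpha=1$. This holds for quadratic objectives with exact line search, and for semialgebraic $C^1$ objectives with backtracking. The objectives need not be convex.

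For the $l_1$-$l_2$ model we prove convergence on strongly convex sets, provided that no cluster point is zero or stationary for the unconstrained problem. Under the same proviso, for every $p>2$ and $\alpha<1$, the iterates can wind forever around a closed curve. The construction also gives a nonconvergent run of the DC algorithm with semialgebraic, differentiable, strictly convex components.

## 1 Introduction and Preliminaries

Many reconstruction problems ask for a sparse vector that agrees with linear measurements up to a tolerance. The Lasso of Tibshirani [18] measures the misfit by least squares and promotes sparsity by the $l_1$ norm. When prior information and tolerances are described by closed convex sets $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$, one arrives at the split feasibility problem of Censor and Elfving [9]: find $x\in C$ with $Ax\in Q$. Motivated by the behaviour of the $l_1$-$l_2$ penalty on coherent matrices, see for example [13], Moudafi and Gibali [15] introduced the model

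$$
\min_{x\in C}\ \Gamma(x):=\tfrac12\|(I-P_Q)Ax\|^2+\gamma(\|x\|_1-\|x\|),\qquad \gamma>0, \tag{1.1}
$$

where $\|\cdot\|$ is the Euclidean norm. They proposed three methods for it: the DC algorithm (DCA), forward-backward splitting and, when $C$ is strictly convex, the algorithm of Mine and Fukushima [14]. Their convergence statements concern subsequences.

The third method applies more generally to

$$
\min_{x\in C}\ \phi(x):=f(x)+\gamma\|x\|_1,\qquad \gamma\ge0 .
$$

Problem (1.1) corresponds to $f(x)=\frac12\|(I-P_Q)Ax\|^2-\gamma\|x\|$, which is $C^1$ away from the origin. The *gap*

$$
G(x)=\max_{y\in C}\big\{\langle\nabla f(x),x-y\rangle+\gamma\|x\|_1-\gamma\|y\|_1\big\}
$$

is nonnegative on $C$, and $x\in C$ is *stationary* if $G(x)=0$. We call $x$ *freely stationary* if $-\nabla f(x)\in\gamma\,\partial\|x\|_1$.

**Algorithm (Mine–Fukushima).**

Step 1. Choose $x_0\in C$ and set $k=0$.

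Step 2. Stop if $G(x_k)=0$. Otherwise let $\tilde x_k\in C$ attain the maximum defining $G(x_k)$.

Step 3. Set $x_{k+1}=x_k+\lambda_k(\tilde x_k-x_k)$, increase $k$ and return to Step 2.

The *exact line search* used in [15] minimizes $\phi$ over all $\lambda_k\ge0$ for which $x_{k+1}\in C$. *Backtracking* fixes $\sigma\in(0,1)$ and takes the largest $\lambda_k\in\{1,\frac12,\frac14,\dots\}$ satisfying

$$
0\le\lambda_k\le1,\qquad \phi(x_k)-\phi(x_{k+1})\ge\sigma\lambda_kG(x_k). \tag{1.2}
$$

For $\gamma=0$ the algorithm is the Frank–Wolfe method.

On semialgebraic problems, bounded forward-backward sequences with small steps converge, by the theory of Attouch, Bolte and Svaiter [3]; see also [1]. That theory needs a decrease of the order of the squared step and a subgradient of the order of the step. The Frank–Wolfe method guarantees neither.

Its iterates are known to converge for strictly convex objectives [20]. Under a Łojasiewicz inequality they also converge for strongly concave objectives [2], and for variants of the method that satisfy an angle condition [17]. Stationarity of cluster points is studied in [21]. In the other direction, Bolte, Combettes and Pauwels [8] gave planar examples of nonconvergence. Their objectives are built from infinitely many prescribed sublevel sets, so these examples do not address semialgebraic data.

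To describe our results, call a compact convex set with nonempty interior a *body*.

- A body is *strictly convex* if its boundary contains no segment.
- It is *$p$-convex*, $p\ge2$, if there is $c>0$ such that, for any two of its points $x,y$, it contains the ball of radius $c\|x-y\|^p$ centred at $(x+y)/2$. The $2$-convex bodies are the strongly convex ones.
- It is *$\alpha$-smooth*, $0<\alpha\le1$, if the outer unit normal is unique and $\alpha$-Hölder on the boundary.

We show that $p=2$ and $\alpha=1$ are exactly the cases in which the Frank–Wolfe iterates must converge, for the objectives and step rules of Corollary 3.4. This contrasts with the known rates for convex objective values, which vary continuously with $p$ [10]. The positive result covers every $l_s$ ball with rational $s\in(1,\infty)$, and it allows the gradient to vanish. For problem (1.1) with exact line search, Theorem 2.6 gives convergence, while Theorem 3.3 and Proposition 3.6 show what happens when its hypotheses are weakened.

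A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use three standard facts, see [7]:

- Semialgebraicity is preserved by first-order definitions.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic function of $t>0$ has a convergent Puiseux expansion for small $t$.

We also use the rolling theorem [19]: a $1$-smooth body equals $C_0+\varrho\mathbb B$ for some compact convex $C_0$ and some $\varrho>0$, where $\mathbb B$ is the closed unit ball. We write $a\lesssim b$ when $a\le cb$ with a constant $c$ independent of the points and indices involved.

Section 2 proves the convergence theorems and Section 3 gives the counterexamples. Two constructions needed there are carried out in the Appendix.

## 2 Convergence of the Mine–Fukushima algorithm

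In this section $C$ is a semialgebraic body, and $f$ is semialgebraic and continuous on a neighbourhood of $C$. We consider an infinite run, so $G(x_k)>0$ for all $k$. We assume that $f$ is $C^1$ on an open set containing the iterates and their cluster points. The iterates then lie in a compact semialgebraic set $K\subset C$ near which $f$ is $C^1$. Put $\Lambda(x)=\|\nabla f(x)\|+\gamma$.

### 2.1 An inequality for the gap

The first lemma needs no assumption on the curvature of $C$. Its proof combines Kurdyka's device of following a curve of minimizers across the level sets [11] with a second-order expansion along that curve.

**Lemma 2.1.** *For every $\phi^*\in\mathbb R$ there are $c,t_0>0$ and $\omega\in(0,1)$ such that*

$$
\sqrt{\Lambda(x)G(x)}\ge c\,(\phi(x)-\phi^*)^{\omega}\qquad\text{if } x\in K,\quad 0<\phi(x)-\phi^*<t_0 .
$$

*Proof.* The sets $K_t=\{x\in K:\phi(x)=\phi^*+t\}$ are either empty for all small $t>0$ or nonempty for all small $t>0$. Only the second case needs proof.

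Choose semialgebraically a minimizer $x(t)$ of the continuous function $\Lambda G$ on $K_t$, and set $z(t)=(x(t),\|x(t)\|_1)$. By the Puiseux expansion, $z$ is analytic on some interval $(0,t_0)$, and there are $a\in(0,1]$ and $\beta>0$ with

$$
\|z'(t)\|\le\beta t^{a-1},\qquad \|z''(t)\|\le\beta t^{a-2}.
$$

Fix $t$, and write $w=(\nabla f(x(t)),\gamma)$ and $\Lambda=\Lambda(x(t))\ge\|w\|$. Differentiating $\phi(x(t))=\phi^*+t$ gives $\langle w,z'(t)\rangle=1$. In particular $\Lambda\beta t^{a-1}\ge1$.

For $0\le h\le t/2$ the point $x(t-h)$ lies in $C$, so Taylor's formula gives

$$
G(x(t))\ge\langle w,z(t)-z(t-h)\rangle\ge h-2\Lambda\beta t^{a-2}h^2 .
$$

The value $h=t^{2-a}/(4\Lambda\beta)$ is at most $t/4$, and it yields $\Lambda G(x(t))\ge t^{2-a}/(8\beta)$. Take $\omega=1-a/2$. $\square$

For $x\in C$ and a unit vector $\nu$, let $D(x,\nu)=\max_{y\in C}\langle\nu,y-x\rangle$. The least height of a cap of $C$ containing both $x_k$ and $\tilde x_k$ is

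$$
\delta_k=\min_{\|\nu\|=1}\max\{D(x_k,\nu),D(\tilde x_k,\nu)\}.
$$

Clearly $\operatorname{dist}(x_k,\partial C)\le\delta_k\le\operatorname{diam}C$. By optimality of $\tilde x_k$, there is $n_k$ in the normal cone $N_C(\tilde x_k)$ with

$$
-\nabla f(x_k)-n_k\in\gamma\,\partial\|\tilde x_k\|_1. \tag{2.1}
$$

We shall use the following hypothesis.

**(H)** Either $\gamma=0$, or no cluster point of $(x_k)$ is freely stationary.

**Lemma 2.2.** *Under (H), $\Lambda(x_k)\delta_k\lesssim G(x_k)$ for all large $k$. If moreover $\gamma>0$, then $\liminf_k(\|n_k\|+G(x_k))>0$.*

*Proof.* The subgradient inequality and (2.1) give

$$
G(x_k)\ge\langle n_k,\tilde x_k-x_k\rangle\ge\|n_k\|\delta_k .
$$

If $\gamma=0$, then $\|n_k\|=\Lambda(x_k)$ and we are done.

Let $\gamma>0$, and suppose that $n_k\to0$ and $G(x_k)\to0$ along a subsequence. We may assume that $x_k\to\bar x$ and $\tilde x_k\to\bar y$ along it. By (2.1), $\bar y$ minimizes $\langle\nabla f(\bar x),\cdot\rangle+\gamma\|\cdot\|_1$ on $\mathbb R^n$. Since $G(x_k)\to0$, this function takes the same value at $\bar x$. Hence $\bar x$ is freely stationary, contrary to (H). This proves the second assertion.

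The first follows because $\Lambda$ is bounded on $K$ and

$$
(\|n_k\|+G(x_k))\,\delta_k\le(1+\operatorname{diam}C)\,G(x_k).\qquad\square
$$

**Proposition 2.3.** *If (H) holds and (1.2) holds for all large $k$, then $\sum_k\lambda_k\sqrt{\delta_k}<\infty$.*

*Proof.* The values $\phi(x_k)$ eventually decrease to a limit $\phi^*$. Put $t_k=\phi(x_k)-\phi^*$. If $t_k=0$ for all large $k$, then (1.2) forces $\lambda_k=0$ for those $k$. Otherwise the two lemmas give, for large $k$,

$$
\lambda_k\sqrt{\delta_k}\lesssim\frac{\lambda_kG(x_k)}{\sqrt{\Lambda(x_k)G(x_k)}}\lesssim\frac{t_k-t_{k+1}}{t_k^{\omega}}\le\int_{t_{k+1}}^{t_k}t^{-\omega}\,dt .
$$

The right-hand side is summable because $\omega<1$. $\square$

### 2.2 From caps to iterates

The next statement is purely geometric. In its second part we do not estimate the length of the trajectory. Instead we construct a function that vanishes only at a given cluster point and can *decrease* only by summable amounts.

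**Proposition 2.4.** *Suppose that $\lambda_k\in[0,1]$ for all large $k$ and that $\sum_k\lambda_k\sqrt{\delta_k}<\infty$.*

*(i) If $C$ is $2$-convex, then $\sum_k\|x_{k+1}-x_k\|<\infty$.*

*(ii) If $C$ is strictly convex and $1$-smooth, then $(x_k)$ converges.*

*Proof.* (i) A ball of radius $c\|\tilde x_k-x_k\|^2$ about the midpoint of $x_k$ and $\tilde x_k$ lies in $C$. Since $D(\cdot,\nu)$ is affine,

$$
c\|\tilde x_k-x_k\|^2\le\delta_k , \tag{2.2}
$$

and (i) follows.

(ii) If no cluster point lies on $\partial C$, then $\liminf\delta_k>0$. Thus $\sum\lambda_k<\infty$ and the sequence converges. So let $\bar x\in\partial C$ be a cluster point, with outer unit normal $\bar\nu$.

Write $C=C_0+\varrho\mathbb B$ and extend $D$ to $C\times\mathbb B$ by

$$
D(x,w)=\max_{y\in C_0}\langle w,y\rangle+\varrho-\langle w,x\rangle .
$$

This function is affine in $x$ and convex in $w$. If $x=y+\varrho u$ with $y\in C_0$ and $u\in\mathbb B$, then

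$$
D(x,w)\ge\varrho(1-\langle w,u\rangle)\ge\tfrac\varrho2\|w-u\|^2 .
$$

Therefore, with $\beta=\sqrt{2/\varrho}$,

$$
\|w-w'\|\le\beta\big(\sqrt{D(x,w)}+\sqrt{D(x,w')}\big)\qquad(x\in C,\ w,w'\in\mathbb B). \tag{2.3}
$$

Define

$$
\Theta(x)=\min_{w\in\mathbb B}\big\{\|w-\bar\nu\|+12\beta\sqrt{D(x,w)}\big\}.
$$

The function $\Theta$ is continuous on $C$. It vanishes exactly where $D(x,\bar\nu)=0$, which by strict convexity means $x=\bar x$. We claim that, for large $k$,

$$
\Theta(x_k)\le\Theta(x_{k+1})+26\beta\lambda_k\sqrt{\delta_k}. \tag{2.4}
$$

Let $w$ attain the minimum defining $\Theta(x_{k+1})$, and put $e=D(x_{k+1},w)$ and $\lambda=\lambda_k$.

Suppose first that $\lambda>\frac12$, and let $\nu$ attain $\delta_k$. Both $D(x_k,\nu)$ and $D(x_{k+1},\nu)$ are at most $\delta_k$. Using $\nu$ as a candidate for $\Theta(x_k)$ and applying (2.3) at $x_{k+1}$, we get

$$
\Theta(x_k)\le\|w-\bar\nu\|+\beta\sqrt e+13\beta\sqrt{\delta_k},
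$$

which implies (2.4).

Suppose next that $\lambda\le\frac12$. Let $v$ minimize $D(x_k,\cdot)$ on $\mathbb B$, with value $d\le\delta_k$. Since $D(\tilde x_k,w)\ge0$, we have $(1-\lambda)D(x_k,w)\le e$, and so

$$
d\le D(x_k,w)\le2e .
$$

If $e=0$, the candidate $w$ gives (2.4). If $e>0$, take $w'=(1-2\lambda)w+2\lambda v$. By (2.3) at $x_k$,

$$
\|w'-w\|\le4\beta\lambda\sqrt{2e}\le6\beta\lambda\sqrt e .
$$

By convexity,

$$
D(x_k,w')\le\frac{1-2\lambda}{1-\lambda}\,e+2\lambda d\le e-\lambda e+2\lambda d .
$$

Concavity of the square root and $d\le2e$ now give

$$
\sqrt{D(x_k,w')}\le\sqrt e-\tfrac\lambda2\sqrt e+\lambda\sqrt{2\delta_k}.
$$

When $w'$ is used as a candidate for $\Theta(x_k)$, the terms in $\lambda\sqrt e$ cancel, and (2.4) follows.

Finally, sum (2.4) from $k$ to $l-1$, and let $l\to\infty$ along indices with $x_l\to\bar x$. This gives

$$
\Theta(x_k)\le26\beta\sum_{j\ge k}\lambda_j\sqrt{\delta_j}\longrightarrow0 .
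$$

Hence $x_k\to\bar x$. $\square$

### 2.3 Convergence theorems

**Theorem 2.5.** *Under the assumptions of this section, let $C$ be $2$-convex, or strictly convex and $1$-smooth. If (H) holds and (1.2) holds for all large $k$, then $(x_k)$ converges. In particular, it converges to a stationary point in each of the following cases:*

*(i) (H) holds and the steps are chosen by backtracking;*

*(ii) $\gamma=0$, $f$ is quadratic and the line search is exact.*

*Proof.* Convergence follows from Propositions 2.3 and 2.4.

In case (ii) we must check (1.2). The point $\tilde x_k$ lies on $\partial C$ and is therefore extreme, so $\lambda_k\le1$. Along the segment the objective is $\phi(x_k)-\lambda G(x_k)+\frac c2\lambda^2$ for some $c\in\mathbb R$. Its minimizer on $[0,1]$ satisfies $c\lambda_k\le G(x_k)$, which gives (1.2) with $\sigma=\frac12$.

It remains to prove stationarity. As $\lambda\downarrow0$ we have, uniformly in $k$,

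$$
\phi(x_k+\lambda(\tilde x_k-x_k))\le\phi(x_k)-\lambda G(x_k)+o(\lambda).
$$

If $G$ were positive at the limit, either step rule would eventually decrease $\phi$ by a fixed amount at every iteration. This is impossible. $\square$

**Theorem 2.6.** *In (1.1), let $Q$ be nonempty, closed, convex and semialgebraic, and let $C$ be a $2$-convex semialgebraic body. Let $(x_k)$ be an infinite sequence of nonzero points generated by the Mine–Fukushima algorithm with exact line search. If no cluster point is zero or freely stationary, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $(x_k)$ converges to a stationary point of (1.1).*

*Proof.* The function $f$ is the sum of a concave function and a function with $\|A\|^2$-Lipschitz gradient. Hence

$$
\Gamma(x_k)-\Gamma(x_{k+1})\ge\max_{0\le\lambda\le1}\Big\{\lambda G(x_k)-\tfrac12\lambda^2\|A\|^2\|\tilde x_k-x_k\|^2\Big\}.
$$

Since $\Lambda\ge\gamma>0$, Lemma 2.2 and (2.2) give $\|\tilde x_k-x_k\|^2\lesssim G(x_k)$ for large $k$. The decrease is therefore at least $\sigma G(x_k)$ for some $\sigma\in(0,1)$, and $G(x_k)\to0$.

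By Lemma 2.2, $n_k\ne0$ for large $k$. So $\tilde x_k$ is an extreme point of $C$ and $\lambda_k\le1$. Thus (1.2) holds eventually, and Propositions 2.3 and 2.4(i) apply. $\square$

**Remark 2.1.** Suppose that $C$ lies in the nonnegative orthant and $0\notin C$. Then the $l_1$ term of (1.1) is linear on $C$ and can be absorbed into $f$. For such sets, Theorem 2.5(i) applies to (1.1) with no condition on the cluster points.

## 3 Counterexamples

The main examples rest on two statements proved in the Appendix. The first provides the dynamics, and the second fits a convex function to them.

**Proposition 3.1.** *Let $p=2+2/\mu$, where $\mu\ge1$ is an integer. There exist $n$, constants $R,c>0$, a symmetric $n\times n$ matrix $H$, a compact semialgebraic set*

$$
S\subset\{x\in\mathbb R^n:\ \|x\|=R,\ x_i>0\text{ for all }i\}
$$

*and a continuous semialgebraic map $T:S\to S$ such that, for all $x,y\in S$:*

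*(a) $\langle H(y-x),y-x\rangle\le-c\|y-x\|^p$;*

*(b) $\langle Hx,y-Tx\rangle\ge c\|y-Tx\|^p$;*

*(c) $\|Tx-Ty\|\ge\frac12\|x-y\|$.*

*Moreover, $T$ has an orbit $(x_k)\subset T(S)$ with $0\ne x_{k+1}-x_k\to0$ whose cluster set is a simple closed curve.*

**Lemma 3.2.** *Let $p\ge2$ be rational and $c>0$. Let $\mathcal S$ be a nonempty compact semialgebraic set of triples $(y,w,v)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, any two of which satisfy*

$$
v'-v-\langle w,y'-y\rangle\ge c\,(\|y'-y\|^p+\|w'-w\|^p).
$$

*Then there is a convex semialgebraic $C^1$ function $g:\mathbb R^n\to\mathbb R$, with bounded sublevel sets, such that $g(y)=v$ and $\nabla g(y)=w$ for every triple in $\mathcal S$. On each bounded set it satisfies*

$$
\langle\nabla g(x)-\nabla g(x'),x-x'\rangle\gtrsim\|x-x'\|^p+\|\nabla g(x)-\nabla g(x')\|^p . \tag{3.1}
$$

By (3.1) and the Cauchy–Schwarz inequality, $\nabla g$ is locally Hölder with exponent $1/(p-1)$.

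### 3.1 Mine–Fukushima algorithm

**Theorem 3.3.** *Let $p>2$, $0<\alpha<1$ and $\gamma>0$. In some dimension $n$ there are a semialgebraic, $p$-convex, $\alpha$-smooth body $C$ and a sequence $(x_k)\subset C$, with $x_{k+1}-x_k\to0$, whose cluster set is a simple closed curve. This sequence is generated, both with exact line search and with backtracking, by each of the following:*

*(i) the Frank–Wolfe method on $C$ for a quadratic form;*

*(ii) the Mine–Fukushima algorithm for (1.1), with an invertible matrix $A$ and $Q=\{b\}$.*

*Every subproblem and every exact line search has a unique solution. In (ii), no cluster point is zero or freely stationary.*

*Proof.* For bodies, both properties become stronger as $p$ decreases and $\alpha$ increases. We may therefore assume that $p=2+2/\mu$ and $\alpha=1/(p-1)$.

Take the objects of Proposition 3.1. By (b) and (c), the triples $(Tx,-Hx,0)$, $x\in S$, satisfy the hypothesis of Lemma 3.2. Let $g$ be the resulting function and put $C=\{g\le0\}$. This set is compact, convex and semialgebraic, and it contains $T(S)$.

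Integrating (3.1) gives $g(\frac{x+y}2)\le-c'\|x-y\|^p$ for $x,y\in C$. Since $g$ is locally Lipschitz and $C$ has more than one point, $C$ is a $p$-convex body. As $g$ takes negative values, $\nabla g\ne0$ on $\partial C$. Hence $C$ is $\alpha$-smooth.

(i) Let $q(x)=\frac12\langle Hx,x\rangle$, and let $(x_k)$ be the orbit of Proposition 3.1. For $y\in C$ with $y\ne x_{k+1}$, strict convexity of $g$ gives

$$
0\ge g(y)>-\langle Hx_k,y-x_{k+1}\rangle .
$$

So $x_{k+1}$ is the unique minimizer of $\langle\nabla q(x_k),\cdot\rangle$ on $C$. In particular, the ray from $x_k$ through $x_{k+1}$ leaves $C$ at $x_{k+1}$.

By (a), $q$ is concave on $[x_k,x_{k+1}]$, and its initial slope is $-G(x_k)<0$. It thus decreases strictly along the segment, by at least $G(x_k)$ in total. Both step rules select $\lambda_k=1$.

(ii) Choose $\varepsilon>0$ so small that $\frac\gamma RI+\varepsilon H$ is positive definite. Let $A$ be its square root, and define $b$ by $A^tb=\gamma\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Up to an additive constant,

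$$
\Gamma(y)=\varepsilon q(y)+\frac\gamma{2R}(\|y\|-R)^2+\gamma\big(\|y\|_1-\langle\mathbf 1,y\rangle\big). \tag{3.2}
$$

The last two terms are nonnegative and vanish on $S$.

For $x\in S$ we have $\nabla f(x)+\gamma\mathbf 1=\varepsilon Hx$. The subproblem at $x_k$ therefore minimizes

$$
\varepsilon\langle Hx_k,y\rangle+\gamma\big(\|y\|_1-\langle\mathbf 1,y\rangle\big)
$$

over $C$. By (i), its unique solution is $x_{k+1}$, and the gap is $\varepsilon$ times the gap in (i). By (3.2), both step rules again select $\lambda_k=1$.

Finally, every cluster point $\bar x$ lies in $S$, so it has positive coordinates. Property (b) implies $H\bar x\ne0$, so $\bar x$ is not freely stationary. $\square$

Theorems 2.5 and 3.3 together give the following classification. A run that stops is counted as convergent.

**Corollary 3.4.** *Let $p\ge2$ and $0<\alpha\le1$. Let $\mathcal C$ be the class of semialgebraic, $p$-convex, $\alpha$-smooth bodies of all dimensions. The following are equivalent.*

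*(i) $p=2$ or $\alpha=1$.*

*(ii) The Frank–Wolfe iterates with exact line search converge for every $C\in\mathcal C$, every quadratic objective and every starting point in $C$.*

*(iii) The Frank–Wolfe iterates with backtracking converge for every $C\in\mathcal C$, every semialgebraic $C^1$ objective and every starting point in $C$.*

### 3.2 DCA

For convex functions $g$ and $h$ with $h$ differentiable, the DCA takes $x_{k+1}$ to be a minimizer of $g-\langle\nabla h(x_k),\cdot\rangle$. Le Thi, Huynh and Pham Dinh [12] proved convergence of bounded DCA sequences for subanalytic data, under strong convexity and Lipschitz gradient assumptions; see also [16]. The next result shows that these assumptions cannot both be relaxed, however slightly the exponents are changed. It concerns general DC decompositions, not the one used for (1.1) in [15].

**Theorem 3.5.** *Let $p>2$ and $0<\alpha<1$. In some dimension $n$ there are convex semialgebraic $C^1$ functions $g,h:\mathbb R^n\to\mathbb R$ with the following properties.*

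*(i) The function $g-h$ is coercive.*

*(ii) On bounded sets, both gradients are $\alpha$-Hölder, and both functions satisfy $\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\gtrsim\|x-y\|^p$.*

*(iii) From some starting point, the DCA generates a bounded sequence with $x_{k+1}-x_k\to0$ whose cluster set is a simple closed curve.*

*Proof.* Keep the notation of the preceding proof. By (a), the triples $(x,-Hx,-q(x))$, $x\in S$, satisfy the hypothesis of Lemma 3.2. Let $h$ be the resulting function.

Then $\nabla g(Tx)=\nabla h(x)$ for $x\in S$. Since $g$ is strictly convex, the DCA maps $x$ to $Tx$.

A continuous semialgebraic function has polynomial growth. Adding to $g$ a sufficiently high integer power of the distance to a ball containing $S$ therefore makes $g-h$ coercive. This preserves (ii) and the iteration on $S$. $\square$

### 3.3 A planar example

The assumption about freely stationary points cannot be dropped from Theorem 2.6, because the exact search may jump between minimizers.

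**Proposition 3.6.** *There is an instance of (1.1) in $\mathbb R^2$, with $Q=\{b\}$ and a $2$-convex semialgebraic body $C$ not containing $0$, for which a Mine–Fukushima sequence with exact line search has exactly two cluster points.*

*Proof.* Use orthonormal coordinates $(u,v)$ in which the nonnegative quadrant is $\{v\ge|u|\}$. Then $\|x\|_1\ge\sqrt2\,v$, with equality on the quadrant. Take $\gamma=5$, and choose $A,b$ so that

$$
\tfrac12\|Ax-b\|^2=\tfrac12u^2+v^2-(4+5\sqrt2)v+\text{const}.
$$

On the quadrant, $\Gamma$ equals up to a constant

$$
F=\tfrac12\varepsilon^2+\tfrac12\eta^2,\qquad\text{where }\varepsilon=4-v,\quad\eta=\|x\|-5 .
$$

Let $C$ be the intersection of three discs of the same large radius. Each contains the triangle with vertices $(0,8)$ and $(\pm4,4)$, and has a different side of it as a chord. Then $C$ is $2$-convex and $0\notin C$. The vectors $(0,1)$ and $(\pm4,-3)$ are interior to the normal cones at $(0,8)$ and $(\pm4,4)$, respectively. The vertices lie in the quadrant. Hence the subproblem returns the corresponding vertex whenever the direction of $-\nabla F$ is close to one of these vectors.

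Consider a point with $\varepsilon>0$ small and $|\eta|\le2\varepsilon^2$. It lies within $O(\varepsilon)$ of one of the interior points $(\pm3,4)$; by symmetry, take $(3,4)$. There $\nabla F=(0,-\varepsilon)+O(\varepsilon^2)$, so the step goes towards $(0,8)$. A minimizing step must have $\lambda=O(\varepsilon)$, and for such steps

$$
F=\tfrac12(\varepsilon-4\lambda)^2+\tfrac12(7\lambda/5)^2+O(\varepsilon^3).
$$

Thus $\lambda\sim100\varepsilon/449$. At the new point, $\varepsilon'\sim49\varepsilon/449$ and $\nabla F=\frac{21\varepsilon}{449}(4,3)+o(\varepsilon)$.

The next step goes towards $(-4,4)$, and along it $4-v=(1-\lambda)\varepsilon'$. A minimizer has $\eta=O(\varepsilon)$, so either $\lambda=O(\varepsilon)$ or $\lambda=\frac67+O(\varepsilon)$. In the first range, $F\ge(\frac12-o(1))\varepsilon'^2$. In the second, the segment crosses the circle $\eta=0$ at a point where $F\sim\frac12(\varepsilon'/7)^2$. The search therefore selects the second range, and $\varepsilon''\sim\varepsilon'/7$.

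At the selected point $dF/d\lambda=0$, that is, $(\frac{21}5+o(1))\eta''=\varepsilon'\varepsilon''$. Hence $\eta''\sim\frac53\varepsilon''^2$. The initial conditions now hold near $(-3,4)$, with $0<\varepsilon''\le\varepsilon/2$. By induction, the cluster points are $(\pm3,4)$. $\square$

## Concluding remarks

Strict convexity of $C$, the hypothesis under which the Mine–Fukushima algorithm was proposed for (1.1), does not make its iterates converge, even for semialgebraic data. For the Frank–Wolfe method with backtracking on a strictly convex semialgebraic body, a curvature bound from either side restores convergence. No weaker pair of exponents does.

Our examples use chosen starting points, and the dimension in Theorem 3.3 grows as $p\downarrow2$. We do not know the threshold in a fixed dimension. Two cases of (1.1) also remain open here. One is exact line search, under (H), on strictly convex $1$-smooth bodies that are not $2$-convex. The other is backtracking when (H) fails and $C$ is not contained in an orthant.

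## 4 Appendix

### 4.1 Proof of Proposition 3.1

Classical nonconvergent descent sequences follow a spiral valley of the objective, see [1]. Here the objective is just a power of a radial coordinate $r$, and the spiral is built into a cost of motion $E$. A chain of ever smaller circles, each geared to the next, makes rotation of the largest circle almost free. At the same time $E$ stays above the $p$-th power of the distance.

**Step 1: the cost.** Put

$$
L=1+\tfrac12\mu(\mu+1),\qquad a_0=0,\qquad a_j=\mu+2(j-1)\quad(1\le j\le L),
$$

so that $a_L=\mu(\mu+2)$. Let $X=[0,1]\times(\mathbb R/2\pi\mathbb Z)^{L+1}$, with points $\xi=(r,\theta_0,\dots,\theta_L)$.

For $\xi,\xi'\in X$, represent $t_j=\theta_j'-\theta_j$ in $[-\pi,\pi]$. With the convention $0^0=1$, set

$$
\kappa=\sqrt{rr'},\qquad\tau_j=\kappa^{a_j}\sin t_j,\qquad\chi_j=\kappa^{a_j}(1-\cos t_j).
$$

Define

$$
\begin{aligned}
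E(\xi,\xi')={}&(r'-r-\kappa^2\tau_0)^2+(\tau_0-\kappa^\mu\tau_1)^2+\kappa^2\sum_{j=1}^{L-1}(\tau_j-\tau_{j+1})^2\\
&+\kappa^{2\mu+4}\tau_L^2+\sum_{j=0}^L\chi_j^2 .
\end{aligned}
\tag{4.1}
$$

After expansion only even powers of $\kappa$ occur. So $E$ is a polynomial in $r$, $r'$, $\sin t_j$ and $\cos t_j$. It is symmetric and vanishes on the diagonal.

Write

$$
\bar r=\max(r,r'),\qquad d=|r-r'|+\sum_j|t_j|,\qquad\Delta=|r-r'|+\sum_j\kappa^{a_j}|t_j| .
$$

Replacing $\kappa$ by $r$ or $r'$ changes $\Delta$ by at most a bounded factor. In particular $\Delta\gtrsim\bar r^{\,a_L}d$. With $N=2\mu+4+2a_L$, we claim that

$$
E\gtrsim\Delta^p,\qquad E\gtrsim\bar r^{\,N}d^2 . \tag{4.2}
$$

Consider the bounded quantities

$$
r'-r-\kappa^2\tau_0,\qquad\tau_0-\kappa^\mu\tau_1,\qquad\tau_j-\tau_{j+1}\ \ (1\le j<L),\qquad\tau_L,\qquad\chi_j .
$$

By back substitution, the sum of their absolute values is $\gtrsim|r-r'|+\sum_j(|\tau_j|+\chi_j)\gtrsim\Delta$.

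For $1\le j<L$ we have $|\tau_j-\tau_{j+1}|\le2\kappa^\mu$, and also $|\tau_L|\le\kappa^{\mu(\mu+2)}$. Hence

$$
\kappa^2\gtrsim|\tau_j-\tau_{j+1}|^{2/\mu},\qquad\kappa^{2\mu+4}\ge|\tau_L|^{2/\mu}.
$$

Each term of (4.1) therefore dominates a constant times the $p$-th power of the absolute value of its quantity. This proves the first estimate.

We also have $E\gtrsim\kappa^{2\mu+4}\Delta^2$, which gives the second estimate when $\min(r,r')\ge\bar r/2$. Otherwise $\Delta\ge\bar r/2$, and the second estimate follows from the first because $d$ is bounded and $p\le N$.

**Step 2: the embedding.** Put $M=3N+2$ and $\psi(\xi)=r^M$. Call a function *admissible* if it has the form $r^aP(\theta_0,\dots,\theta_j)$, where $P$ is a trigonometric polynomial and $a\ge a_j$ is an integer.

Every monomial of (4.1) that involves $t_j$ contains the factor $(rr')^{a_j}$. Indeed, this is clear for the squares, and the mixed terms $\sin t_{j-1}\sin t_j$ carry exactly that factor. By the addition formulas, $\psi(\xi)+\psi(\xi')+E(\xi,\xi')$ is a finite sum of products $u(\xi)v(\xi')$ of admissible functions.

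Let $J_0:X\to\mathbb R^{n-1}$ list these functions, together with $r$ and all $r^{a_j}\cos\theta_j$ and $r^{a_j}\sin\theta_j$. Set

$$
J=U\Big(J_0,\sqrt{R^2-\|J_0\|^2}\Big),
$$

where $U$ is orthogonal and sends the last basis vector to $\mathbf 1/\sqrt n$. For large $R$, the map $J$ is smooth, and its values have norm $R$ and positive coordinates.

Admissible functions vary by $O(\Delta)$ between $\xi$ and $\xi'$, and the coordinates we added control $\Delta$. Therefore

$$
\Delta\lesssim\|J\xi-J\xi'\|\lesssim\Delta . \tag{4.3}
$$

By construction there is a matrix $H$ with

$$
\langle HJ\xi,J\xi'\rangle=\psi(\xi)+\psi(\xi')+E(\xi,\xi'). \tag{4.4}
$$

We may take $H$ symmetric, since the right-hand side is symmetric. Then

$$
\langle H(J\xi-J\xi'),J\xi-J\xi'\rangle=-2E(\xi,\xi'),
$$

so (a) follows from (4.2) and (4.3).

**Step 3: the map.** We look for a critical point $\xi+u$ of $\Phi_\xi=E(\xi,\cdot)+\psi$. Write $u=(u_*,u_0,\dots,u_L)$, with $u_*$ the radial component, and let $e_*$ be the radial unit vector.

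The function $E(\xi,\xi+u)$ depends only on $(r,u)$. Its quadratic part in $u$ is

$$
\langle W(r)u,u\rangle=\ell_*^2+\sum_{j=0}^L\ell_j^2,
$$

where, with $\hat u_j=r^{a_j}u_j$,

$$
\ell_*=u_*-r^2u_0,\qquad\ell_0=u_0-r^\mu\hat u_1,
$$

$$
\ell_j=r(\hat u_j-\hat u_{j+1})\ \ (1\le j<L),\qquad\ell_L=r^{\mu+2}\hat u_L .
$$

For $r>0$ these relations give

$$
u_0=\ell_0+r^{\mu-1}\sum_{j=1}^{L-1}\ell_j+r^{-2}\ell_L,\qquad u_*=\ell_*+r^2u_0 .
$$

The entries of $W^{-1}$ are the inner products of the coefficient vectors in such expressions. Hence

$$
(W^{-1})_{**}=2+O(r^4),\qquad(W^{-1})_{0*}=r^{-2}+O(r^2). \tag{4.5}
$$

By (4.2), the rational matrix function $r^NW(r)^{-1}$ is bounded as $r\downarrow0$, so it is analytic at $0$.

The critical point equation is

$$
2W(r)u+\mathcal R(r,u)+M(r+u_*)^{M-1}e_*=0,
$$

where $\mathcal R$ is analytic and $O(\|u\|^2)$. Substitute $u=r^{2N+1}v$ and multiply by $r^{-2N-1}W^{-1}$. Since $M=3N+2$, the equation becomes

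$$
2v+Mr^NW(r)^{-1}e_*+r^{N+1}\mathcal R_1(r,v)=0,
$$

with $\mathcal R_1$ analytic. The implicit function theorem gives a solution $v(r)$ that is analytic near $0$.

We obtain an analytic function $u(r)=O(r^{2N+1})$ with

$$
u(r)=-\tfrac M2r^{M-1}W(r)^{-1}e_*+O(r^M).
$$

By (4.5),

$$
u_*(r)=-Mr^{M-1}(1+O(r)),\qquad u_0(r)=-\tfrac M2r^{M-3}(1+O(r)). \tag{4.6}
$$

Let $X_0=\{\xi\in X:r\le r_0\}$ and $\widehat T\xi=\xi+u(r)$. For small $r_0$, the radius of $\widehat T\xi$ lies in $[r/2,r]$. Thus $\widehat T$ maps $X_0$ into itself.

**Step 4: properties (b) and (c).** Let $\xi\in X_0$ and $\eta=\widehat T\xi$. The function

$$
Z=\Phi_\xi-\Phi_\xi(\eta)-E(\eta,\cdot)
$$

vanishes at $\eta$, together with its gradient.

Take $\zeta\in X_0$, and let $\bar r$ and $d$ refer to the pair $\eta,\zeta$. Along a shortest segment joining these points, the Hessian of $Z$ is $O(\|u(r)\|+\bar r^{\,M-2})=O(\bar r^{\,2N+1})$. By Taylor's formula and (4.2),

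$$
|Z(\zeta)|\lesssim\bar r^{\,2N+1}d^2\lesssim\bar r^{\,N+1}E(\eta,\zeta).
$$

After decreasing $r_0$, we obtain from (4.4)

$$
\langle HJ\xi,J\zeta-J\eta\rangle=\Phi_\xi(\zeta)-\Phi_\xi(\eta)\ge\tfrac12E(\eta,\zeta)\gtrsim\|J\zeta-J\eta\|^p .
$$

Put $S=J(X_0)$, which is compact and semialgebraic. We have shown that $J\widehat T\xi$ is the unique minimizer of $\langle HJ\xi,\cdot\rangle$ on $S$. Therefore $T(J\xi)=J\widehat T\xi$ is well defined and semialgebraic, and it satisfies (b). Its graph is compact, so it is continuous.

The derivative of $J\circ\widehat T-J$ is $O(\|u(r)\|+\|u'(r)\|)=O(r^{2N})$. Its increment between $\xi$ and $\xi'$ is thus $O(\bar r^{\,2N}d)$, whereas $\|J\xi-J\xi'\|\gtrsim\bar r^{\,a_L}d$. Since $2N>a_L$, property (c) holds for small $r_0$.

**Step 5: the orbit.** Start $\widehat T$ at a point of $\widehat T(X_0)$ with positive radius. By (4.6), the radii $r_k$ decrease strictly to $0$. The increments of $\theta_0$ are negative and tend to $0$. For large $k$ they satisfy

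$$
|u_0(r_k)|\ge\frac{r_k-r_{k+1}}{4r_k^2}\ge\frac18\Big(\frac1{r_{k+1}}-\frac1{r_k}\Big).
$$

Their sum therefore diverges, and every angle is a cluster value of $\theta_0$.

By (4.3), on $\{r=0\}$ the map $J$ depends only on $\theta_0$, and it is injective in $\theta_0$. The cluster set of the embedded orbit is thus the simple closed curve $J(\{r=0\})$. Consecutive points of the orbit are distinct because their radii differ, and their distance tends to $0$. $\square$

### 4.2 Proof of Lemma 3.2

Explicit convex extensions of this kind appear in [4]. To obtain uniform convexity and smoothness together, we average a primal extension and a dual one, as suggested by the permanence properties in [5].

Define $g_1$, and the conjugate of a closed convex function $g_2$, by

$$
g_1(x)=\max_{\mathcal S}\{v+\langle w,x-y\rangle+c\|x-y\|^p\},
$$

$$
g_2^*(u)=\max_{\mathcal S}\{\langle u,y\rangle-v+c\|u-w\|^p\}.
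$$

For each triple in $\mathcal S$, the hypothesis gives $g_1(y)=v$ and $g_2^*(w)=\langle w,y\rangle-v$. Consequently

$$
g_i(y)=v,\qquad w\in\partial g_i(y)\qquad(i=1,2). \tag{4.7}
$$

By Clarkson's inequality, each function inside the two maxima satisfies

$$
\varphi\Big(\frac{x+x'}2\Big)\le\frac{\varphi(x)+\varphi(x')}2-c\,2^{-p}\|x-x'\|^p .
$$

So do $g_1$ and $g_2^*$. Their subdifferentials are therefore uniformly monotone of order $p$.

Let $g$ be the proximal average

$$
g(x)=\min_{x_1+x_2=2x}\big\{\tfrac12g_1(x_1)+\tfrac12g_2(x_2)+\tfrac18\|x_1-x_2\|^2\big\}.
$$

We use the following facts from [6]. The function $g$ is closed and convex. Its Moreau envelope and its proximal map, with parameter $1$, are the means of those of $g_1$ and $g_2$. Its conjugate is the proximal average of $g_1^*$ and $g_2^*$.

The function $g$ is semialgebraic. It is finite because $g_1$ is finite. Its conjugate is finite because $g_2^*$ is finite, so $g$ has bounded sublevel sets.

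By (4.7), at the point $y+w$ both proximal maps equal $y$, and both envelopes equal $v+\frac12\|w\|^2$. The same then holds for $g$. Hence $g(y)=v$ and $w\in\partial g(y)$.

It remains to prove (3.1). For $u\in\partial g(x)$, put

$$
x_i=\operatorname{prox}_{g_i}(x+u),\qquad u_i=x+u-x_i\in\partial g_i(x_i).
$$

Then $x=\frac12(x_1+x_2)$. Do the same for $u'\in\partial g(x')$, and write

$$
a=x-x',\qquad s=u-u',\qquad e=(x_1-x_1')-a .
$$

We have

$$
(x_1-x_1',\,u_1-u_1')=(a+e,\,s-e),\qquad(x_2-x_2',\,u_2-u_2')=(a-e,\,s+e).
$$

Uniform monotonicity of $\partial g_1$ and $\partial g_2^*$ gives

$$
\begin{aligned}
\langle a,s\rangle&=\tfrac12\langle a+e,s-e\rangle+\tfrac12\langle a-e,s+e\rangle+\|e\|^2\\
&\gtrsim\|a+e\|^p+\|s+e\|^p+\|e\|^2 .
\end{aligned}
$$

When $x$ and $x'$ range over a bounded set, $e$ is bounded, so $\|e\|^2\gtrsim\|e\|^p$. Thus $\langle a,s\rangle\gtrsim\|a\|^p+\|s\|^p$. Taking $x=x'$ shows that $\partial g$ is single-valued. Hence $g$ is $C^1$ and (3.1) holds. $\square$
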